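# An Arithmetic Amplitude Law for Discrete-Time Lur'e Systems at the Onset of Self-Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplitude of a self-excited oscillation is usually estimated by the describing function. This paper considers a stable discrete-time plant in feedback with a saturation. The gain exceeds, by a small fraction $\mu$, a value at which one pair of closed-loop poles leaves the unit disk transversally at an angle $\omega$, where $\omega/\pi$ is irrational. The describing function predicts that the oscillation growing from the equilibrium exceeds the saturation level by about $0.885\mu^{2/3}$. It is shown that the true order of the peak excess is determined by the continued fraction of $\omega/\pi$. No law of the form $c\mu^{2/3}$ holds for almost any $\omega$, and none holds for any such $\omega$ if the slope $s$ of the spectral radius at onset is at most $1/2$. For $s<1$ and almost every $\omega$, the rescaled excess has instead a limit distribution on a logarithmic scale of $\mu$, and this distribution depends only on $s$.

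## 1. Introduction

A stable linear system in feedback with a saturation is among the simplest models of self-excited oscillation. Paredes, Islam, Kouba, and Bernstein [1] gave conditions under which the discrete-time version of this Lur'e system has a bounded, nonconvergent response for almost all initial states. This result was extended to piecewise-$C^1$ nonlinearities in [2]. Neither work determines the size or shape of the oscillation.

The standard tool for that purpose is the describing function [4], which is applied to a closely related model in [3]. It should be at its best just beyond the onset of instability, where the response is nearly sinusoidal. If the gain exceeds its critical value by the fraction $\mu$, it predicts that the amplitude exceeds the saturation level by a constant times $\mu^{2/3}$. For continuous-time systems of orders two and three, two-thirds laws of this kind were proved by Freire, Ponce, and Ros [5, 6].

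In discrete time, harmonic balance at onset has been developed for smooth nonlinearities [7]. That theory does not cover the saturation, which is linear near the equilibrium. The corresponding bifurcation of planar piecewise-linear maps is studied in [8, 9], with emphasis on invariant curves and resonance, and periodic solutions of discrete-time Lur'e systems are studied in [10]. To the author's knowledge, the onset amplitude has not been determined.

The contribution of the present paper is to show that the two-thirds law is false in discrete time and to find what replaces it. The plant has arbitrary order. One pole pair is assumed to leave the unit disk at an angle $\omega$, with $\omega/\pi$ irrational, and the closed-loop spectral radius is $1+s\mu+O(\mu^2)$, where $s>0$. For the oscillation that grows from the equilibrium, the results are as follows.

1. The peak output exceeds the saturation level by an amount of exact order $\max\{q\mu,\sqrt{\mu/q'}\}$, where $q\le\mu^{-1/3}<q'$ are consecutive continued-fraction denominators of $\omega/\pi$ (Theorem 3.3).
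2. For almost every $\omega$, the describing function overestimates the peak excess and underestimates the rms excess by unbounded factors. If $s\le1/2$, then no two-thirds law holds at any irrational $\omega/\pi$ (Theorem 5.2). This includes the numerical example of [1].
3. If $s<1$, then the rescaled crest of the waveform is asymptotically determined by $s$ and a planar lattice built from $\omega$ and $\mu$, provided that the limiting lattice has no nonzero vector on a coordinate axis (Theorem 5.1). For almost every $\omega$, this yields a limit distribution that depends only on $s$ (Theorem 5.3).

These statements concern the excess over the saturation level. The amplitude itself tends to the saturation level, as predicted. The encoding of small-scale returns of a rotation by a lattice is a known device; see [11].

The paper is organized as follows. Section 2 describes the linear feedback system at onset. Section 3 determines the order of the peak excess. Section 4 analyzes a limiting system on a lattice, and Section 5 uses it to obtain the amplitude law. Section 6 presents examples. The Appendix states the quoted facts (A1)–(A4).

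**Nomenclature.** $\operatorname{spr}$ denotes spectral radius, $\operatorname{sat}(y)\triangleq\max\{-1,\min\{y,1\}\}$, $x^+\triangleq\max\{x,0\}$, and $\langle\theta\rangle$ is the distance from $\theta$ to $\pi\mathbb Z$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. Except in Section 4, constants depend only on the plant and the onset gain unless stated otherwise, and $o(\cdot)$ refers to $\mu\downarrow0$.

## 2. Analysis of the Linear Feedback System at Onset

Let $G$ be a strictly proper, asymptotically stable SISO transfer function with minimal realization $(A,B,C)$ of order $n\ge2$. Consider the Lur'e system
$$x_{k+1}=Ax_k+\alpha B\operatorname{sat}(y_k),\qquad y_k=Cx_k. \tag{1}$$
The zero at 1 assumed in [1] is allowed but not needed. Step $k$ is *saturated* if $|y_k|\ge1$.

**Definition 2.1.** The gain $\alpha_*$ is a *regular onset gain* with *angle* $\omega\in(0,\pi)$ and *slope* $s$ if the following conditions hold:

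*i*) $e^{\pm\jmath\omega}$ are simple eigenvalues of $A+\alpha_*BC$, and the remaining eigenvalues lie in the open unit disk.

*ii*) $\omega/\pi$ is irrational.

*iii*) $s\triangleq\alpha_*\frac{d}{d\alpha}\operatorname{spr}(A+\alpha BC)\big|_{\alpha=\alpha_*}>0$.

The following result shows that onset through complex poles is almost always regular.

**Proposition 2.2.** Fix the numerator $N$ of $G$ and a set $Z\subset(0,\pi)$ of measure zero. For almost every stable monic denominator of degree $n$, the following statement holds. If $\alpha_*$ is an endpoint of the interval of stabilizing gains containing $0$, and $A+\alpha_*BC$ has a nonreal eigenvalue on the unit circle, then $\alpha_*$ is regular and $\omega\notin Z$.

**Proof.** Add the rational multiples of $\pi$ to $Z$. The denominator has the form $(\mathbf z^2-2\mathbf z\cos\omega+1)r(\mathbf z)+\alpha_*N(\mathbf z)$, where $r$ is monic. This is a smooth function of $(\omega,r,\alpha_*)$ between spaces of dimension $n$. It therefore maps the null set on which $\omega\in Z$ or $r$ has a root on the unit circle to a null set.

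Outside this set, $s=0$ means that $N$ is tangent to the hypersurface of polynomials with spectral radius 1. Such points are critical, and their images form a null set by Sard's theorem. Finally, $s\ge0$ since all gains between $0$ and $\alpha_*$ are stabilizing. $\square$

Henceforth, $\alpha_*$ is a regular onset gain and $\alpha=(1+\mu)\alpha_*$, where $\mu>0$ is small. Let $\lambda$ be the eigenvalue of $A+\alpha BC$ near $e^{\jmath\omega}$, let $\Pi$ be its spectral projector, and define
$$z_k\triangleq2C\Pi x_k,\qquad w_k\triangleq(I-\Pi-\overline\Pi)x_k,\qquad d_k\triangleq y_k-\operatorname{sat}(y_k).$$
Since $x_{k+1}=(A+\alpha BC)x_k-\alpha Bd_k$, it follows that
$$z_{k+1}=\lambda(z_k-\kappa d_k),\qquad w_{k+1}=Sw_k-bd_k,\qquad y_k=\operatorname{Re}z_k+Cw_k, \tag{2}$$
where $\kappa\triangleq2\alpha C\Pi B/\lambda$, $S\triangleq(A+\alpha BC)(I-\Pi-\overline\Pi)$, and $b\triangleq\alpha(I-\Pi-\overline\Pi)B$. Choose a norm such that $\|S\|\le\rho<1$ for all small $\mu$ and $|Cw|\le\|w\|$. Let $\kappa_*$ be the value of $\kappa$ at $\mu=0$. Since $d\lambda/d\alpha=C\Pi B$,
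$$\operatorname{Re}\kappa_*=2s,\qquad \varepsilon\triangleq\log|\lambda|=s\mu+O(\mu^2),\qquad\arg\lambda=\omega+O(\mu).$$

Let $\mathcal B$ be the set of initial states whose response at $\alpha=\alpha_*$ satisfies $0<\limsup_{k\to\infty}|y_k|\le1$. Note that $\mathcal B$ contains every sufficiently small state outside the stable subspace of $A+\alpha_*BC$. Henceforth, $x_0\in\mathcal B$ is fixed. Define the *peak excess* and the *rms excess*
$$E_\infty(\mu)\triangleq\limsup_{k\to\infty}|y_k|-1,\qquad E_2(\mu)\triangleq\limsup_{K\to\infty}\Big(\frac2K\sum_{k<K}y_k^2\Big)^{1/2}-1.$$

The describing function of the saturation at amplitude $r\ge1$ is $\Psi(r)=\frac2\pi\big(\arcsin r^{-1}+r^{-1}\sqrt{1-r^{-2}}\big)$. Solving $(1+\mu)\Psi(r)=1$ yields the prediction
$$E_\infty\sim E_2\sim c_0\mu^{2/3},\qquad c_0\triangleq\Big(\frac{3\pi}{8\sqrt2}\Big)^{2/3}\approx0.885. \tag{3}$$
Note that $\int_{\mathbb R}(c_0-\xi^2/2)^+d\xi=\pi/2$.

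Next, let $q\le\mu^{-1/3}<q'$ be consecutive denominators of the convergents of $\omega/\pi$, and define
$$R\triangleq\min\{1/q,\sqrt{\mu q'}\},\qquad \Lambda_\mu\triangleq\{(\mu^{1/3}k,\ \mu^{-1/3}(k\omega-\pi m)):k,m\in\mathbb Z\}.$$
Then $\mu^{1/3}\le R=o(1)$, and $\Lambda_\mu$ is a lattice of covolume $\pi$. For a lattice $\Lambda$, let $\ell(\Lambda)$ be the minimum of $\max\{|t|,|\xi|^{1/2}\}$ over nonzero $(t,\xi)\in\Lambda$.

**Lemma 2.3.** $\mu^{1/3}/R\le\ell(\Lambda_\mu)\le\sqrt\pi\,\mu^{1/3}/R$.

**Proof.** Note that $\mu^{1/3}/R=\max\{\mu^{1/3}q,(\mu^{1/3}q')^{-1/2}\}$. The upper bound follows from (A1) with $k=q$. For each $Q\in\{q,q'\}$, (A1) implies that every nonzero vector satisfies $|t|\ge\mu^{1/3}Q$ or $|\xi|\ge(\mu^{1/3}Q)^{-1}$. Since $\mu^{1/3}q\le1<\mu^{1/3}q'$, the lower bound follows. $\square$

## 3. Analysis of the Lur'e System

For $z_k\ne0$, write $z_k=e^{\delta_k+\jmath\theta_k}$.

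**Lemma 3.1.** Let $\mu\le\eta$, where $\eta$ is sufficiently small. Assume that $z_k\ne0$, $\delta_k\le\eta$, and $\|w_k\|\le\eta$ on an interval of steps. Then the following statements hold on that interval:

*i*) If step $k$ is saturated, then $|\delta_k|+|d_k|+\langle\theta_k\rangle^2=O(\eta)$.

*ii*) $z_{k+1}\neq0$, and $\log z_{k+1}=\log z_k+\log\lambda-(\kappa_*+O(\sqrt\eta))|d_k|$.

*iii*) For each $l\ge1$, there exists $\eta_l>0$ such that, if $\eta\le\eta_l$ and $\langle\theta_k\rangle\le\eta_l$, then none of the steps $k-l,\dots,k-1$ that lie in the interval is saturated.

**Proof.** At a saturated step, $e^{\delta_k}\cos\langle\theta_k\rangle\ge1+|d_k|-\eta$, which implies *i*). If $d_k\ne0$, then $d_k$ has the sign of $\operatorname{Re}z_k$, and thus $d_k/z_k=(1+O(\sqrt\eta))|d_k|$. Hence, (2) implies *ii*). If step $k-i$ is saturated, where $1\le i\le l$, then *i*) and *ii*) imply $\langle i\omega\rangle=O(\sqrt{\eta_l}+l\eta_l)$. Since $\omega/\pi$ is irrational, this is impossible for small $\eta_l$. $\square$

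**Lemma 3.2.** For all sufficiently small $\mu$, $z_k\ne0$ for all large $k$, and $d_k\ne0$ for infinitely many $k$. Furthermore,
$$H\triangleq\limsup_{k\to\infty}|\delta_k|=o(1),\qquad D\triangleq\limsup_{k\to\infty}|d_k|=E_\infty=o(1).$$

**Proof.** At $\mu=0$, $d_k\to0$, and thus $w_k\to0$ and $z_{k+1}-e^{\jmath\omega}z_k\to0$. Every limit point $z$ of the bounded sequence $(z_k)$ therefore satisfies $|\operatorname{Re}(e^{\jmath i\omega}z)|\le1$ for all $i\ge0$. Hence, $0<\limsup|z_k|\le1$.

Choose $l$ such that $5\|b\|\rho^l/(1-\rho)\le1/2$, and let $\eta$ be small. At some step, which is relabeled as step 0, $0<|z_0|<e^\eta$ and $\|w_0\|<\eta/2$. These inequalities persist for small $\mu$. We show by induction that $z_k\ne0$, $\delta_k\le3\eta$, and $|d_k|\le5\eta$ for all $k\ge0$.

Assume that the first two statements hold through step $k$ and the third holds before step $k$. Then $\|w_i\|=O(\eta)$ for $i\le k$, so Lemma 3.1 applies with $O(\eta)$ in place of $\eta$, and $z_{k+1}\ne0$. By *iii*) and the choice of $l$, $\|w_i\|\le\eta$ whenever $i\le k$ and $\langle\theta_i\rangle\le\eta_l$. This includes the saturated steps, and thus $|d_k|\le e^{3\eta}-1+\eta\le5\eta$.

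Suppose that $\delta_{k+1}>3\eta$. Choose $M$, depending only on $\eta$ and $\omega$, such that every sequence $\theta,\theta+\omega,\dots,\theta+M\omega$ comes within $\sqrt\eta/2$ of $\pi\mathbb Z$. Since $\delta$ increases by at most $\varepsilon$ per step, it follows for small $\mu$ that $k\ge M$ and $\delta_i\ge2\eta$ for $k-M\le i\le k$. Since $\delta_{k+1}>\delta_{k-M}$, *ii*) implies that $\sum_{i=k-M}^k|d_i|=O(M\mu)$. Hence, one of these steps satisfies $\langle\theta_i\rangle\le\sqrt\eta$, and thus
$$|y_i|\ge e^{2\eta}(1-\eta/2)-\eta\ge1+\eta/4.$$
For small $\mu$, this contradicts $|d_i|=O(M\mu)$, which completes the induction.

Since $\varepsilon>0$ and $\delta_k$ is bounded above, $d_k\ne0$ infinitely often. At and immediately after each such step $\delta\ge-O(\eta)$, and between such steps $\delta$ increases. Hence, $H+D=O(\eta)$, where $\eta$ is arbitrarily small. $\square$

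The estimates below hold at all *late* steps, that is, for all $k$ beyond a bound that depends on $\mu$ and $x_0$. The symbol $\operatorname{avg}$ denotes the limit of $\frac1K\sum_{k<K}$ along an arbitrary sequence of horizons for which the averages involved converge. Lemmas 3.1 and 3.2 imply
$$\delta_{k+1}=\delta_k+\varepsilon-(2s+o(1))|d_k|,\qquad\theta_{k+1}=\theta_k+\omega+O(\mu+|d_k|). \tag{4}$$
Averaging the first equation yields
$$\operatorname{avg}|d_k|=(\tfrac12+o(1))\mu, \tag{5}$$
and thus $D\ge\mu/3$. At late steps, $|d_k|\le(1+\mu)D$ and $|\delta_k|\le H+D$. Moreover, (2) and *iii*) of Lemma 3.1 imply
$$\|w_k\|=O(D),\qquad\text{and}\qquad\|w_k\|=o(D)\ \text{ if }\ \langle\theta_k\rangle=o(1). \tag{6}$$

Let $\nu_-$ and $\nu_+$ be the lower and upper densities of the saturated steps. The following result holds for every slope $s>0$.

**Theorem 3.3.** Let $\alpha_*$ be a regular onset gain, and let $x_0\in\mathcal B$. Then, for all sufficiently small $\mu$,
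$$E_\infty\asymp\frac\mu R=\max\{q\mu,\sqrt{\mu/q'}\},\qquad\nu_-\asymp\nu_+\asymp R,\qquad H=O(R^2).$$

**Proof.** Let $Q\triangleq q$ if $R=1/q$, and $Q\triangleq q'$ otherwise. In both cases, $1/Q\le R$ and $\mu Q\le R^2$.

*Step 1: the radius.* By (4), the sum of $|d_k|$ over $Q$ consecutive late steps is $O(R^2+H+D)$. Hence, by (4) and (A1), the $Q$ phases can be matched, modulo $\pi$, with the $Q$ points of a grid of spacing $\pi/Q$, with error
$$O(1/Q+R^2+H+D). \tag{7}$$
In particular, one of these steps satisfies $\langle\theta_i\rangle=O(R+H+D)$. Since $|y_i|\le1+2D$, (6) implies that $\delta_i\le O(D+\langle\theta_i\rangle^2)$. During the next $Q$ steps, $\delta$ increases by at most $\varepsilon Q=O(R^2)$.

On the other hand, $\delta\ge-O(D)$ at and immediately after each late saturated step, and thus at all late steps. Therefore, $H=O(D+R^2+H^2)$. Since $H=o(1)$, it follows that $H=O(D+R^2)$. By Lemma 3.1, late saturated steps satisfy
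$$\langle\theta_k\rangle=O(\sqrt D+R). \tag{8}$$

*Step 2: the upper bound on $D$.* Choose a late step $k$ such that $|d_k|\ge(1-\mu)D$, and define
$$i\triangleq k-q,\qquad\sigma\triangleq|d_i|+\dots+|d_{k-1}|,\qquad\beta\triangleq\langle q\omega\rangle\le\pi/q'\le\pi R.$$
By (4), $\sigma=o(1)$ and $\Delta\triangleq\langle\theta_k-\theta_i\rangle=O(\beta+q\mu+\sigma)$. Hence, $\langle\theta_i\rangle=o(1)$, and (8) yields
$$\log|\cos\theta_k|-\log|\cos\theta_i|=O(\langle\theta_k\rangle\Delta+\Delta^2)=O(\beta\sqrt D+\beta R)+o(q\mu+\sigma).$$
Adding $\delta_k-\delta_i=q\varepsilon-(2s+o(1))\sigma$ yields
$$\log|\operatorname{Re}z_k|\le\log|\operatorname{Re}z_i|-s\sigma+O(q\mu+\beta\sqrt D+\beta R).$$
By (6), the left side is at least $(1-o(1))D$, and $\log|\operatorname{Re}z_i|\le|d_i|+o(D)$. Since $\sigma\ge|d_i|$,
$$(1-o(1))D\le(1-s)^+D+O(q\mu+\beta\sqrt D+\beta R).$$
Hence, $D=O(q\mu+\beta^2+\beta R)=O(q\mu+\beta R)$. Since $q\le1/R$ and $R^2\le\mu q'$, it follows that $D=O(\mu/R)$. Since $\mu\le R^3$, it also follows that $H+D=O(R^2)$.

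*Step 3: the remaining bounds.* By (8), late saturated steps satisfy $\langle\theta_k\rangle=O(R)$. By (7), $Q$ consecutive late steps include at most $O(RQ+1)=O(RQ)$ of them. Hence, $\nu_+=O(R)$. Finally, (5) implies $D\nu_-\ge\mu/3$. Combining this with $D=O(\mu/R)$ and $\nu_-\le\nu_+=O(R)$ yields both lower bounds. $\square$

It follows from (2), (6), and Theorem 3.3 that, at late steps with $\langle\theta_k\rangle=O(R)$,
$$|y_k|-1=\delta_k-\tfrac12\langle\theta_k\rangle^2+o(R^2). \tag{9}$$
The following result expresses the rms amplitude in terms of the saturated steps.

**Lemma 3.4.** $E_2=O(R^2)$, and
$$(2\operatorname{avg}y_k^2)^{1/2}-1=\frac1\mu\operatorname{avg}\big[(\langle\theta_k\rangle^2+2(1-s)|d_k|)\,|d_k|\big]+o(R^2). \tag{10}$$

**Proof.** Note that $2y_k^2=|z_k|^2+\operatorname{Re}z_k^2+O(\|w_k\|)$. By (2) and (5), $\operatorname{avg}\|w_k\|=O(\mu)$. Since $z_{k+1}^2=\lambda^2z_k^2+O(|d_k|)$ and $\lambda^2$ is bounded away from 1, $\operatorname{avg}z_k^2=O(\mu)$. Hence, the left side of (10) is $\operatorname{avg}\delta_k+o(R^2)$, which is $O(R^2)$. Squaring and averaging the first equation in (4) yields
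$$2s\mu\operatorname{avg}\delta_k=\operatorname{avg}\big[(4s\delta_k-4s^2|d_k|)\,|d_k|\big]+o(\mu R^2).$$
Using (9) to eliminate $\delta_k$ on the right yields (10). $\square$

For $s>1$, the same rate $R$ governs the growth of perturbations. The proof uses an invariant cone, as is standard for piecewise-linear maps [12]. Define $J_k\triangleq A$ at saturated steps and $J_k\triangleq A+\alpha BC$ otherwise.

**Proposition 3.5.** Assume that $s>1$. Then, for small $\mu$ and late $k_0$, the lower and upper limits of $\frac1k\log\|J_{k-1}\cdots J_{k_0}\|$ are $(\log(2s-1)+o(1))\nu_-$ and $(\log(2s-1)+o(1))\nu_+$. In particular, they are positive and of order $R$.

**Proof.** Let $(\tilde z_k,\tilde w_k)$ solve the variational equation of (2), and define $\zeta_k\triangleq\tilde z_k/z_k$. At unsaturated steps, $\zeta$ is unchanged and $\tilde w$ contracts by the factor $\rho$. At saturated steps, $z_k=\pm1+o(1)$; define $v\triangleq\pm\tilde w_k$ with the same sign. By Lemma 3.1, the minimum gap between late saturated steps tends to infinity as $\mu\downarrow0$. Hence, the linear map from one saturated step to the next is within $o(1)$ of
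$$(\zeta,v)\mapsto(\zeta-\kappa_*(\operatorname{Re}\zeta+Cv),\,0).$$
The eigenvalue $1-2s$ of this map is simple, and the remaining eigenvalues lie in $\{0,1\}$.

Let $u$ be the coordinate along the dominant eigenvector $(\kappa_*,0)$. Let $u'$ be the complementary spectral component, with a norm in which its gain is less than $2s-1$. Each perturbed map multiplies $\max\{|u|,\|u'\|\}$ by at most $2s-1+o(1)$. It also preserves the cone $\|u'\|\le|u|$, on which it multiplies $|u|$ by $2s-1+o(1)$. The result now follows from Theorem 3.3. $\square$

## 4. Analysis of the Lattice System

When $R\asymp\mu^{1/3}$, the growth of the radius between saturated steps has the same order as the excess itself. The radius therefore cannot be treated as constant, as it is in (3). This section analyzes the system obtained by rescaling (4) and (9).

Let $s\in(0,1)$. A lattice $\Lambda\subset\mathbb R^2$ of covolume $\pi$ is *admissible* if it has no nonzero vector on either coordinate axis. Almost every lattice is admissible. Let $L$ be a translate of an admissible lattice. A *solution on $L$* is a bounded function $h\colon\mathbb R\to\mathbb R$ such that, for all $t_1<t_2$,
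$$h(t_2)-h(t_1)=s(t_2-t_1)-2s\sum_{(t,\xi)\in L,\ t_1\le t<t_2}(h(t)-\xi^2/2)^+. \tag{11}$$
Only the points of $L$ in a strip $|\xi|\le K$ contribute. Their times $t$ are distinct and have no accumulation point.

**Lemma 4.1.** The following statements hold:

*i*) Every translate $L$ of an admissible lattice $\Lambda$ has exactly one solution $h_L$. These solutions have a common bound, which is locally uniform in $\Lambda$.

*ii*) The *profile* $P_\Lambda(\xi)\triangleq h_{\Lambda+(0,\xi)}(0)-\xi^2/2$ is jointly continuous in $\xi$ and admissible $\Lambda$.

*iii*) For all $(t,\xi)\in L$, $h_L(t)-\xi^2/2=P_\Lambda(\xi)$. Furthermore, $P_\Lambda^+\not\equiv0$.

**Proof.** Let $c>c_0$. By (A2), there exists $T$ such that $2\sum(c-\xi^2/2)^+>T+1$, where the sum is over any open time window of length $T$ in any translate. By compactness of $\mathbb R^2/\Lambda$, this persists for nearby lattices. According to whether or not $h\ge c$ throughout $[t-T,t]$, (11) implies
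$$h(t)\le h(t-T)-s\qquad\text{or}\qquad h(t)\le c+sT. \tag{12}$$
Hence, solving (11) forward from a time $t_0$ yields $h\le\max\{h(t_0),c\}+sT$. A jump takes a positive value $h$ to at least $(1-2s)h\ge-h$, which gives a lower bound. Letting $t_0\to-\infty$ with a fixed initial value and using a diagonal subsequence yields a solution with the stated bound.

Now, let $h$ and $\tilde h$ be solutions. Their difference is constant between lattice points. At a lattice point where it is nonzero, it is multiplied by $1-2s\sigma$, where
$$\min\{1,(h-\xi^2/2)^+/|h-\tilde h|\}\le\sigma\le1.$$
Since $h$ is bounded, (11) implies that the sum of $(h-\xi^2/2)^+$ over the past is infinite. If $h(t)\ne\tilde h(t)$, the sum of $\sigma$ over the past is therefore infinite. Since $|1-2s\sigma|\le1-(1-|1-2s|)\sigma$ and $h-\tilde h$ is bounded, this is a contradiction, which proves *i*).

If $L_i\to L$, then each point of $L$ is a limit of points of $L_i$. Since the limiting times are distinct, their order is eventually preserved on bounded sets. Every subsequential limit of the values of $h_{L_i}$ at these points thus defines a solution on $L$, and uniqueness implies *ii*).

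Finally, $L-(t,0)=\Lambda+(0,\xi)$ for all $(t,\xi)\in L$, and a bounded solution must jump. This proves *iii*). $\square$

Define the continuous, positive functions
$$F_\infty(\Lambda)\triangleq\max_\xi P_\Lambda(\xi),\qquad F_2(\Lambda)\triangleq\frac1\pi\int_{\mathbb R}\big(\xi^2+2(1-s)P_\Lambda^+(\xi)\big)P_\Lambda^+(\xi)\,d\xi.$$
Their only parameter is $s$. The following result recovers the describing function as $s\downarrow0$ and gives a closed form for $s=1/2$.

**Proposition 4.2.** Let $\Lambda$ be admissible. Then the following statements hold:

*i*) As $s\downarrow0$, $P_\Lambda(\xi)\to c_0-\xi^2/2$ uniformly in $\xi$, and $F_\infty(\Lambda),F_2(\Lambda)\to c_0$.

*ii*) If $s=1/2$, then
$$F_\infty(\Lambda)=\frac12\min\Big(\frac{\pi}{\beta+\beta'}+\beta\beta'\Big), \tag{13}$$
where the minimum is over the bases $(t,\beta),(t',-\beta')$ of $\Lambda$ such that $t,t',\beta,\beta'>0$.

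**Proof.** For $c>c_0$, (12) implies $\sup h\le c+sT$, where $T$ is independent of $s$. For $c<c_0$, choose $T$ such that $2\sum(c-\xi^2/2)^+<T-1$ on every closed window of length $T$. If $h\le c$ on $[t-T,t]$, then $h(t)\ge h(t-T)+s$. Otherwise, $h(t)\ge c-O(s)$, since the window contains boundedly many jumps, each of size $O(s)$. Hence, $\inf h\ge c-O(s)$, which proves *i*).

For $s=1/2$, a jump replaces $h$ by $\min\{h,\xi^2/2\}$. Hence,
$$2P_\Lambda(\xi)=\min\{t+\beta^2-2\beta\xi:(t,\beta)\in\Lambda,\ t>0\}.$$
For vectors $(t,\beta),(t',-\beta')\in\Lambda$ with $t,t',\beta,\beta'>0$, averaging with weights proportional to $\beta'$ and $\beta$ yields
$$2F_\infty\le\frac{t\beta'+t'\beta}{\beta+\beta'}+\beta\beta'.$$
At a maximizer $\xi$ of $P_\Lambda$, two such vectors attain the minimum, and equality holds. By convexity, $t+\beta^2-2\beta\xi<2F_\infty$ at all other points of the triangle that they form with the origin. This triangle thus contains no lattice points except its vertices. Hence, the two vectors form a basis, and $t\beta'+t'\beta=\pi$. $\square$

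For $a>0$, define $g_a\triangleq\operatorname{diag}(a^{1/3},a^{-1/3})$, so that $\Lambda_{a\mu}=g_a\Lambda_\mu$. The following lemma is the obstruction to a power law.

**Lemma 4.3.** Let $s\le1/2$, and let $\Lambda$ be admissible. Then neither $F_\infty(g_a\Lambda)$ nor $F_2(g_a\Lambda)$ is constant for $a\in[1,2]$.

**Proof.** Replace the drift $s(t_2-t_1)$ in (11) by $as(t_2-t_1)$. By rescaling, the resulting profile on $\Lambda$ is $P(a,\xi)=a^{2/3}P_{g_a\Lambda}(a^{-1/3}\xi)$. Hence,
$$a^{2/3}F_\infty(g_a\Lambda)=\max_\xi P,\qquad a^{5/3}F_2(g_a\Lambda)=\frac1\pi\int(\xi^2+2(1-s)P^+)P^+d\xi. \tag{14}$$
Choose $K$ such that $|h|<K^2/2$ for all translates and all $a\in[1,2]$.

On $\Lambda+(0,\xi)$, the function $p\triangleq h-\xi^2/2$ grows at rate $as$. At the time of $(t,\beta)\in\Lambda$, it undergoes the map
$$p\mapsto\min\{p,\ (1-2s)p+s(\beta^2+2\beta\xi)\}. \tag{15}$$
Both branches are affine in $(p,\xi)$ and nondecreasing in $p$. Starting from $p=0$ at a time tending to $-\infty$ thus shows that $P$ is concave. Therefore, $I_a\triangleq\{\xi:P(a,\xi)>0\}$ is an interval. By Lemma 4.1, a jump occurs at $(t,\beta)$ if and only if $\beta\in I_a-\xi$.

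Let $(a,\xi)\in[1,2]\times[-K,K]$, and let $T$ be large. There are $O(T)$ vectors $(t,\beta)\in\Lambda$ with $-T\le t<0$ and $|\beta|<2K$. Since the jumps are selected by an interval of $\beta$, only $O(T^2)$ sets $\Sigma$ of jumps occur as $(a,\xi)$ varies. By (11), each of these sets has at least $cT$ elements, where $c>0$.

For each such $\Sigma$, start from $p=0$ at time $-T$ and use the second branch of (15) exactly on $\Sigma$. The value at time 0 is an affine function $p_\Sigma(a,\xi)$. The true initial value is bounded and enters with the factor $(1-2s)^{|\Sigma|}$. Hence, by monotonicity, $P\le p_\Sigma+O((1-2s)^{cT})$ for every $\Sigma$. For the set of jumps that occurs at $(a,\xi)$, equality holds up to the same error. Therefore,
$$P=\min_\Sigma p_\Sigma+O((1-2s)^{cT}).$$

The lines on which two of the functions $p_\Sigma$ agree, or one of them vanishes, divide the rectangle into polygons whose total number of vertices is polynomially bounded in $T$. Hence, there is an interval of $a$, of length at least $T^{-m}$ for a fixed $m$, over which there is no vertex. On this interval, replacing $P$ by $\min_\Sigma p_\Sigma$ and restricting to $|\xi|\le K$ turns both right sides of (14) into polynomials in $a$ of degree at most 4.

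If either function in the statement is constant, then a fixed positive multiple of $a^{2/3}$ or $a^{5/3}$ is within $O((1-2s)^{cT})$ of such a polynomial on this interval. Taking the fifth difference across the interval yields $T^{-5m}=O((1-2s)^{cT})$, which is false for large $T$. $\square$

## 5. The Amplitude Law

Let $\xi_k$ be $\mu^{-1/3}$ times the signed offset of $\theta_k$ from the nearest multiple of $\pi$. The following result gives the shape of the crest and both amplitudes.

**Theorem 5.1.** Let $\alpha_*$ be a regular onset gain with slope $s<1$, and let $x_0\in\mathcal B$. Let $\mu\downarrow0$ along a sequence for which $\Lambda_\mu$ converges to an admissible lattice $\Lambda$. Then the following statements hold along this sequence:

*i*) $\limsup_{k\to\infty}\big|\mu^{-2/3}(|y_k|-1)^+-P_\Lambda^+(\xi_k)\big|\to0$.

*ii*) $\mu^{-2/3}E_\infty\to F_\infty(\Lambda)$ and $\mu^{-2/3}E_2\to F_2(\Lambda)$.

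**Proof.** Lemma 2.3 implies $R\asymp\mu^{1/3}$. By Theorem 3.3, $\mu^{-2/3}\delta_k$ is uniformly bounded at late steps, and $\xi_k$ is uniformly bounded at late saturated steps.

For each $\mu$, choose any step $k_\mu$ such that all steps from $k_\mu-1/\mu$ onward are late. Along a subsequence, $L_\mu\triangleq\Lambda_\mu+(0,\xi_{k_\mu})$ converges to a translate $L$ of $\Lambda$. Assign the time $t=\mu^{1/3}i$ to step $k_\mu+i$. On each bounded time interval, (4) implies
$$\sum|d_k|=O(\mu^{2/3}),\qquad\theta_{k_\mu+i}=\theta_{k_\mu}+i\omega+O(\mu^{2/3}),$$
with constants that depend on the interval. Hence, on bounded sets, the points $(t,\xi_{k_\mu+i})$ converge to the points of $L$.

Choose $K$ such that $K$ exceeds the bound on $|\xi_k|$ at saturated steps, $K^2/2$ exceeds the bound on $\mu^{-2/3}|\delta_k|$, and $L$ has no point with $|\xi|=K$. Along a diagonal subsequence, $\mu^{-2/3}\delta$ converges at the steps corresponding to each point of $L$ with $|\xi|<K$. Denote the limit by $h(t)$. By (9), $\mu^{-2/3}|d|\to(h(t)-\xi^2/2)^+$ at these steps, and the intervening steps are unsaturated. Hence, (4) shows that $h$ extends to a solution of (11) on $L$.

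Lemma 4.1 thus implies $\mu^{-2/3}|d|\to P_\Lambda^+(\xi)$ at these steps. In particular, $\mu^{-2/3}|d_{k_\mu}|-P_\Lambda^+(\xi_{k_\mu})\to0$; if step $k_\mu$ is not among these steps, both terms tend to zero. Since $k_\mu$ is arbitrary and the argument applies to every subsequence, *i*) follows.

Next, let $\psi$ be continuous with compact support. Apply (A2) and the above convergence of points to consecutive blocks of $\lfloor T\mu^{-1/3}\rfloor$ late steps. Letting $\mu\downarrow0$ and then $T\to\infty$ yields
$$\mu^{-1/3}\operatorname{avg}\psi(\xi_k)\to\frac1\pi\int_{\mathbb R}\psi(\xi)\,d\xi. \tag{16}$$
In particular, for small $\mu$, $\xi_k$ enters any given neighborhood of a maximizer of $P_\Lambda$ infinitely often. Together with *i*), this proves the first limit in *ii*). The second follows from *i*), (10), and (16). $\square$

The following result shows that (3) cannot be repaired by changing the constant.

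**Theorem 5.2.** Let $\alpha_*$ be a regular onset gain, and let $x_0\in\mathcal B$. Then the following statements hold:

*i*) If the partial quotients of $\omega/\pi$ are unbounded, as is the case for almost every $\omega$, then
$$\liminf_{\mu\downarrow0}\mu^{-2/3}E_\infty=0,\qquad\limsup_{\mu\downarrow0}\mu^{-2/3}E_2=\infty.$$

*ii*) If the partial quotients are unbounded or $s\le1/2$, then neither $\mu^{-2/3}E_\infty$ nor $\mu^{-2/3}E_2$ has a limit as $\mu\downarrow0$.

**Proof.** To prove *i*), fix a large $K$, and let $\mu=K/q'^3$ along the pairs for which $q'/q\ge\sqrt K$. Then $q\le\mu^{-1/3}<q'$ and $R=\sqrt K/q'=K^{1/6}\mu^{1/3}$. Theorem 3.3 implies $\mu^{-2/3}E_\infty=O(K^{-1/6})$.

By (7) with $Q=q'$, the steps with $\langle\theta_k\rangle\le cR$ have upper density $O((c+K^{-1/2}+R)R)$. Since $D=O(\mu/R)$, these steps contribute at most $\mu/4$ to (5), provided that $c$ is a small constant, $K$ is large, and $\mu$ is small. Hence, $\operatorname{avg}[\langle\theta_k\rangle^2|d_k|]\ge c^2R^2\mu/5$. The term containing $1-s$ in (10) is $O(D)=O(K^{-1/2}R^2)$. Therefore,
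$$E_2\ge c^2R^2/10=c^2K^{1/3}\mu^{2/3}/10.$$
Since $K$ is arbitrary, *i*) follows.

Along $\mu=q^{-3}$, $R=\mu^{1/3}$, and thus $E_\infty\asymp\mu^{2/3}$ and $E_2=O(\mu^{2/3})$. Together with *i*), this proves *ii*) for unbounded partial quotients.

If the partial quotients are bounded, then (A1) implies $|t\xi|\ge c>0$ for all $(t,\xi)\in\Lambda_\mu$ with $t\ne0$. The nonzero vectors with $t=0$ tend to infinity. By (A3), $\Lambda_\mu$ converges along a sequence to a lattice $\Lambda$. Its nonzero vectors satisfy $|t\xi|\ge c$, and thus $\Lambda$ is admissible. For each $a\in[1,2]$, $\Lambda_{a\mu}\to g_a\Lambda$. Theorem 5.1 and Lemma 4.3 now imply *ii*). $\square$

Although the rescaled amplitudes do not converge, their statistics do. Let $\mathfrak m$ be the invariant probability measure on the lattices of covolume $\pi$, and let $\Omega\subset(0,\pi)$ be the set of full measure given by (A4).

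**Theorem 5.3.** Let $\alpha_*$ be a regular onset gain with slope $s<1$ and angle $\omega\in\Omega$, and let $x_0\in\mathcal B$. Then, for every bounded, continuous $\psi\colon\mathbb R^2\to\mathbb R$,
$$\lim_{\mu_0\downarrow0}\frac1{\log(1/\mu_0)}\int_{\mu_0}^1\psi\Big(\frac{E_\infty(\mu)}{\mu^{2/3}},\frac{E_2(\mu)}{\mu^{2/3}}\Big)\frac{d\mu}\mu=\int\psi(F_\infty,F_2)\,d\mathfrak m. \tag{17}$$
The limit distribution depends only on $s$. Furthermore, $F_\infty$ is bounded, and $\mathfrak m(F_\infty\le x)\asymp x^3$ as $x\downarrow0$.

**Proof.** Let $\gamma>0$, and let $\mathcal K$ be a compact set of admissible lattices such that $\mathfrak m(\mathcal K)>1-\gamma$. Extend the restriction of $\psi(F_\infty,F_2)$ to $\mathcal K$ to a continuous function $\tilde\psi$ on all lattices, with $|\tilde\psi|\le\sup|\psi|$.

There is an open set $\mathcal O\supset\mathcal K$ such that, for small $\mu$ with $\Lambda_\mu\in\mathcal O$, the value of $\psi$ on the left side of (17) is within $\gamma$ of $\tilde\psi(\Lambda_\mu)$. Otherwise, a sequence $\Lambda_\mu$ converging to a point of $\mathcal K$ would contradict Theorem 5.1. By (A4), the values of $\mu$ with $\Lambda_\mu\notin\mathcal O$ have upper logarithmic density at most $\gamma$, and the logarithmic average of $\tilde\psi(\Lambda_\mu)$ tends to $\int\tilde\psi\,d\mathfrak m$. Letting $\gamma\downarrow0$ yields (17).

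By (A4), every admissible lattice is a limit of $\Lambda_\mu$ along some sequence $\mu\downarrow0$. Hence, Lemma 2.3 and Theorems 3.3 and 5.1 imply $F_\infty\asymp\ell\le\sqrt\pi$. For $x\le1$, the rectangle $|t|\le x$, $|\xi|\le x^2$ contains at most one opposite pair of primitive vectors. Therefore, (A3) yields $\mathfrak m(\ell\le x)=12x^3/\pi^3$. $\square$

By Proposition 2.2, the assumption $\omega\in\Omega$ holds for almost every plant whose first instability is through complex poles. By Proposition 4.2, the limit distribution concentrates at the describing-function value $(c_0,c_0)$ as $s\downarrow0$.

## 6. Examples

For $n=2$, $|\lambda|^2=\det(A+\alpha BC)$ is affine in $\alpha$, and thus $s=(1-\det A)/2<1$. Hence, Theorem 5.1 applies to every regular onset gain of a second-order plant.

**Example 6.1.** Let $G(\mathbf z)=(\mathbf z-1)/(\mathbf z^2-\mathbf z+0.5)$, which is the numerical example of [1]. The gain $\alpha_*=1/2$ has $\cos\omega=3/4$ and $s=1/4$. It is regular since $2\cos\omega$ is not an algebraic integer.

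To determine $\mathcal B$, we use a multiplier argument in the manner of [13]. Note that
$$W(\mathbf z)\triangleq\frac{1-0.4\mathbf z^{-1}}{1-\alpha_*G(\mathbf z)}=0.6+0.2(1-\mathbf z^{-1})+0.2\,\frac{\mathbf z^2-1}{\mathbf z^2-1.5\mathbf z+1},$$
and thus $W-0.6$ is positive real. Let $\alpha=\alpha_*$ and $u_k\triangleq\operatorname{sat}(y_k)$ for $k\ge0$. Generate $x_0$ from rest by two earlier inputs, and let $d\triangleq y-u$ throughout. Then $(Wd)_k=-(u_k-0.4u_{k-1})$. Since $d_k(u_k-0.4u_{k-1})\ge0$ for $k\ge1$, passivity implies $\sum d_k^2<\infty$. Hence, $\limsup|y_k|\le1$.

If $y_k\to0$, then the dynamics are eventually an undamped rotation, and thus the state reaches zero. A saturated state $x$ mapped to zero would satisfy $Cx=\alpha_*G(0)\operatorname{sat}(Cx)=-\operatorname{sat}(Cx)$, which is impossible. Hence, $\mathcal B=\mathbb R^2\setminus\{0\}$, and Theorem 5.2 shows that the two-thirds law fails for every nonzero initial state.

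**Example 6.2.** Let $\varphi\triangleq(1+\sqrt5)/2$, $\omega=\pi/\varphi^2$, and
$$G(\mathbf z)=\frac{\mathbf z-1}{\mathbf z(\mathbf z+1-2\cos\omega)}.$$
Then $\alpha_*=1$ is regular, $s=1/2$, and the partial quotients are bounded. The bases in (13) arise from Farey neighbors that bracket $\omega/\pi=[0;2,1,1,\dots]$, and all but finitely many of these pairs are consecutive convergents. Hence, in every limiting lattice, $u\triangleq\beta+\beta'$ ranges over a geometric progression with ratio $\varphi$, and $\beta\beta'=u^2/\varphi^3$. Every such progression occurs as $\mu$ varies.

The function $\frac12(\pi/u+u^2/\varphi^3)$ is minimized at $u=\varphi(\pi/2)^{1/3}$ and takes equal values at $\pi^{1/3}$ and $\varphi\pi^{1/3}$. Therefore, for all $x_0\in\mathcal B$,
$$\liminf_{\mu\downarrow0}\frac{E_\infty}{\mu^{2/3}}=\frac{3(2\pi^2)^{1/3}}{4\varphi}\approx1.253,\qquad\limsup_{\mu\downarrow0}\frac{E_\infty}{\mu^{2/3}}=\frac{\pi^{2/3}}\varphi\approx1.326.$$
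As $\mu\downarrow0$, the peak excess thus oscillates between about 41% and 50% above the prediction (3).

**Example 6.3.** Let
$$G(\mathbf z)=\frac{45(\mathbf z-1)(9\mathbf z-4)}{(5\mathbf z-1)(40\mathbf z^2-19\mathbf z-20)}.$$
At $\alpha_*=1$, the closed-loop polynomial is $(\mathbf z-0.8)(\mathbf z^2-1.9\mathbf z+1)$, and
$$s=\frac34\operatorname{Re}\frac{e^{\jmath\omega}-0.2}{e^{\jmath\omega}-0.8}=\frac{21}{16}.$$
This gain is regular since $1.9$ is not an algebraic integer. Hence, $s>1$ occurs for a third-order plant in the class of [1]. By Proposition 3.5, its oscillation has a positive Lyapunov exponent of order $R$ for all sufficiently small $\mu$.

## 7. Conclusions and Future Work

At a regular onset gain, the order of the peak excess of a saturated discrete-time Lur'e system is determined by the continued fraction of $\omega/\pi$. The two-thirds law fails for almost every angle, and for every regular onset with $s\le1/2$. For $s<1$ and almost every angle, it is replaced by a limit distribution that depends only on $s$.

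Three cases remain open: rational $\omega/\pi$, an exact limit law for $s\ge1$, and nonconvergence for $s>1/2$ with bounded partial quotients.

## Appendix

The following published facts are used.

**(A1)** [14] Let $q<q'$ be consecutive convergent denominators of the irrational number $\omega/\pi$. Then $\langle q\omega\rangle\le\pi/q'$. For every convergent denominator $Q$ and $0<k<Q$, $\langle k\omega\rangle\ge\pi/(2Q)$. Modulo $\pi$, the numbers $k\omega$, $0\le k<Q$, can be matched with the numbers $\pi m/Q$, $0\le m<Q$, with error at most $\pi/Q$. Boundedness of the partial quotients, boundedness of $q'/q$, and $\inf_{k\ge1}k\langle k\omega\rangle>0$ are equivalent, and they hold only on a null set of angles.

**(A2)** Let $\Lambda$ be admissible, and let $\psi$ be continuous with compact support. Then, uniformly over the translates $L$ of $\Lambda$,
$$\lim_{T\to\infty}\frac1T\sum_{(t,\xi)\in L,\ 0<t<T}\psi(\xi)=\frac1\pi\int_{\mathbb R}\psi(\xi)\,d\xi.$$
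This is unique ergodicity of an irrational linear flow on the torus $\mathbb R^2/\Lambda$ [15].

**(A3)** A set of lattices of covolume $\pi$ whose nonzero vectors are bounded away from zero is relatively compact (Mahler's criterion [15]). The $\mathfrak m$-mean number of primitive vectors in a set of area $V$ is $6V/\pi^3$ [16].

**(A4)** [17] There is a set $\Omega\subset(0,\pi)$ of full measure such that, for all $\omega\in\Omega$ and every bounded, continuous function $\psi$ on the lattices of covolume $\pi$,
$$\lim_{T\to\infty}\frac1T\int_0^T\psi(\Lambda_{e^{-\tau}})\,d\tau=\int\psi\,d\mathfrak m.$$
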